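\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\lrbr}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ggl}{\bm{\lambda}}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\u{\mathbf u}
\def\v{\mathbf v}\def\b{\mathbf b}\def\cc{\mathbf c}\def\e{\mathbf e}
\def\Bb{\mathsf B}\def\Hb{\mathsf H}\def\Ib{\mathsf I}\def\Wb{\mathsf W}\def\Zb{\mathsf Z}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cE{\mathcal E}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cJ{\mathcal J}
\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cT{\mathcal T}
\def\cU{\mathcal U}\def\cV{\mathcal V}\def\cX{\mathcal X}\def\cZ{\mathcal Z}
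\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Layered concave tents:\\ dimension-free approximation of concave envelopes\\ and a threshold at the cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concave tent of a function is a concave function that agrees with it on the feasible set. The smallest tent is the concave envelope, which is usually intractable. We study how close a tractable tent can come to it for $f(\x)=\|\Bb\x+\cc\|^r$ on $\{0,1\}^n$. For the Euclidean norm and every $r>2$, we superpose semidefinite tents to obtain a tent that exceeds the envelope by a factor of at most $56r^3(\pi/2)^{r/2}/(r-2)$ on all of $[0,1]^n$, whatever the dimensions and the data. The base $\pi/2$ is optimal unless $\mathrm P=\mathrm{NP}$. The construction extends to norms of cotype two. For $1\le r\le 2$, in contrast, the Small Set Expansion Hypothesis implies that maximizing the Euclidean envelope over a polytope is NP-hard to approximate within any constant.
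The envelope is a worst-case expectation under given marginals, and we locate the underlying threshold in general. Fix an infinite-dimensional Banach space and a law-invariant risk norm that is not equivalent to the essential supremum. The worst-case risk of the norm of an affine image, over all couplings of arbitrary real marginals, is given up to a constant by robust optimization over quantile boxes if and only if the Boyd index of the risk norm exceeds the cotype index of the space.
\end{abstract}
{\bf Keywords:} Concave Envelopes, Conic Optimization, Distributionally Robust Optimization, Grothendieck Inequality, Cotype

\section{Introduction}
The starting point of this text is the robust binary problem
\begin{align}\label{eqn:Problem}
\min_{\x\in\cX}\ \max_{\u\in\cU}\ \u\T(\Bb\x+\cc)=\min_{\x\in\cX}\ \|\Bb\x+\cc\|,\qquad \cX\subseteq\{0,1\}^n,
\end{align}
where $\cU\subseteq\R^m$ is a convex body symmetric about the origin and $\|\cdot\|$ is its support function. Gabl \cite{gabl} proposed to replace the objective $f$ of such a problem by a \emph{concave tent}, i.e.\ a function that is concave on $\conv(\cX)$ and equal to $f$ on $\cX$. Tents are special concave extensions in the sense of \cite{crama,ts}, and they allow one to pass to $\conv(\cX)$ without changing the optimal value. The tents in \cite{gabl} are optimal value functions of conic problems. They are shown there to lie between the concave envelope and the classical quadratic penalty reformulations, and to reach the envelope if an in general intractable cone is used. How far a tractable tent has to stay from the envelope is not quantified.

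We address this question for $\cX=\{0,1\}^n$, where the concave envelope is
\begin{align}\label{eqn:Envelope}
\hat f(\x)=\max\lrbr{\E f(\bxi)\colon \bxi\in\{0,1\}^n \text{ random},\ \E\bxi=\x},\qquad \x\in[0,1]^n.
\end{align}
Thus $\hat f(\x)$ is the expected cost of the worst unbiased rounding of $\x$. It is also the basic quantity of distributionally robust optimization with known marginals, see \cite{chen}.

In two classical situations an explicit distribution solves \eqref{eqn:Envelope}, exactly or up to a constant. For supermodular functions the comonotone coupling is optimal \cite{lovasz,trx}. After sign changes this covers convex functions of a single linear form \cite{mn}, hence the case $m=1$ of \eqref{eqn:Problem}. For nonnegative monotone submodular functions the independent coupling loses a factor of at most $e/(e-1)$, see \cite{adsy}. A norm of an affine map belongs to neither class in general. Other known bounds deteriorate with the dimension. The McCormick relaxation of a bilinear function can have a gap of order $\sqrt n$ times that of the envelopes \cite{boland}, and the comparison of dependent with independent variables for general convex functions also costs a dimensional factor \cite{kc}. Nesterov's $\pi/2$-theorem \cite{nesterov} is free of the dimension, but it concerns the maximum of a convex quadratic over the cube and not the envelope at a given point. The difficulty lies near the boundary, where the coordinates of $\x$ can approach integrality at many different scales.

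The minimizers of \eqref{eqn:Problem} do not change when the objective is raised to a power $r$. We will see that the approximability of the envelope does. For the Euclidean norm, semidefinite tents come within a constant factor of it at every point as soon as $r>2$. For $r\le2$, no overestimator that can be maximized efficiently over polytopes does so, under a standard complexity hypothesis. The number two enters as the cotype of Euclidean space.

We build on classical tools. These are the factorization theorems of Grothendieck, Pietsch and Maurey \cite{djt,pisier}, the Maurey--Pisier theorem \cite{mp}, and the splitting of a function at a variable height that underlies the interpolation theorems of Marcinkiewicz and Boyd \cite{bs,boyd}. For $r$-th moments and identical symmetric marginals, our upper bound on the worst case is an immediate consequence of Maurey's theorem. The strict inequality in our threshold has a precedent in a theorem of Rosenthal \cite{rosenthal}. Small set expansion was linked to sparse vectors in \cite{barak,cpr}. What we add is the treatment of unequal marginals, the construction of a concave function from the resulting estimates, and two multiscale constructions that settle the critical exponent.

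\section{Contribution}
Our results are the following.
\begin{itemize}
\item For $r>2$ and a norm with Grothendieck constant $\kappa$ in the sense of Assumption \ref{asm:Z}, we construct a concave tent $g$ of $f(\x)=\|\Bb\x+\cc\|^r$ over $\{0,1\}^n$ with $\hat f\le g\le \frac{56r^3}{r-2}\kappa^r\hat f$ on $[0,1]^n$ (Theorem \ref{thm:Tent}). For the Euclidean norm $\kappa^2=\pi/2$.
\item For the Euclidean norm, integral data and fixed rational $r>2$, we deduce that $\hat f$ can be maximized over a rational polytope up to a constant factor in polynomial time (Proposition \ref{prop:Finite}).
\item For arbitrary marginals, we show that one explicit coupling is worst-case up to a constant if and only if the Boyd index of the risk norm exceeds the cotype index of the space (Theorem \ref{thm:Threshold}). Here the space is infinite-dimensional and the risk norm is not equivalent to the essential supremum.
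\item Assuming the Small Set Expansion Hypothesis, we show that for $1\le r\le2$ the problem in the second item is NP-hard to approximate within any constant (Theorem \ref{thm:Hard}).
\end{itemize}
All guarantees are multiplicative in the value of the envelope over the whole cube. Our tent is also a tent over every $\cX\subseteq\{0,1\}^n$, but we make no claim about the smaller envelope over a proper subset.

\subsection{Notation}
Vectors are boldface and matrices are sans-serif. We write $\e$ for the vector of all ones, $\e_i$ for a unit vector, $\Ib$ for the identity matrix, $\one_\cA$ for the indicator function of a set $\cA$, and $\irg{i}{j}=\{i,\dots,j\}$. Points of $\{0,1\}^n$ are called vertices. The symbol $\max_\pm$ denotes a maximum over all choices of signs, $\avg$ an arithmetic mean, and $a_+=\max\{a,0\}$. The letter $\y$ stands for an affine map $\y(\bxi)=\cc+\sum_{i=1}^n\xi_i\b_i$ into a real normed space. For a nonnegative random variable $Y$ we put $Y^*(t)=\inf\{a\geq 0\colon\Pr(Y>a)\le t\}$. This is a nonincreasing function on $(0,1)$ with the same distribution as $Y$.

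\section{Couplings and quantile boxes}
We begin with the lower bound against which all overestimators will be measured. Let $n$ probability distributions on $\R$ be given, with left-continuous quantile functions $Q_1,\dots,Q_n$. A \emph{coupling} is a random vector with these marginals.

\begin{defn}
For $t\in(0,1)$, the \emph{quantile box} and the \emph{profile} of $\y$ are
\begin{align*}
\cB(t)\coloneqq\prod_{i=1}^n\big[Q_i(t/2),\,Q_i(1-t/2)\big],\qquad
\Omega(t)\coloneqq\max_{\bxi\in\cB(t)}\|\y(\bxi)\|.
\end{align*}
\end{defn}

The boxes shrink as $t$ grows, so $\Omega$ is nonincreasing. Each coordinate of a coupling leaves its interval with probability at most $t$. The vector as a whole may nevertheless lie outside $\cB(t)$ with probability one once $t\geq1/n$.

Let $\v(t)$ be a corner of $\cB(t)$ that attains $\Omega(t)$, say the first one in a fixed order of the sign patterns, and let $\v'(t)$ be the opposite corner. Draw $T$ uniformly from $(0,1)$. By an independent fair coin, let $(\bxi^\circ,\bxi')$ be either $(\v(T),\v'(T))$ or $(\v'(T),\v(T))$. We call $\bxi^\circ$ the \emph{antipodal coupling}.

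\begin{lem}\label{lem:Antipodal}
The vectors $\bxi^\circ$ and $\bxi'$ are couplings with the same distribution, and
$\max\{\|\y(\bxi^\circ)\|,\|\y(\bxi')\|\}=\Omega(T)$. In particular, $\E\|\y(\bxi^\circ)\|^r\geq\frac12\int_0^1\Omega(t)^r\,dt$ for $r\geq 1$.
\end{lem}
\begin{proof}
Given $T$, the coordinate $\xi^\circ_i$ equals $Q_i(T/2)$ or $Q_i(1-T/2)$ with probability $1/2$ each. So it is distributed as $Q_i$ evaluated at a uniform variable, which is the $i$-th marginal. The remaining statements follow from the construction.
\end{proof}

We now specialize to binary marginals. Fix $\x\in[0,1]^n$, let $\v$ be a vertex with $p_i\coloneqq|x_i-v_i|\le1/2$ for all $i$, and for $k\geq0$ define
\begin{align}\label{eqn:Faces}
\cF_k\coloneqq\lrbr{\bxi\in[0,1]^n\colon \xi_i=v_i\text{ whenever }p_i\le2^{-k-1}},\qquad \Omega_k\coloneqq\max_{\bxi\in\cF_k}\|\y(\bxi)\|.
\end{align}
The faces $\{\v\}=\cF_0\subseteq\cF_1\subseteq\cdots$ arise by rounding the nearly integral coordinates of $\x$. For the binary marginals with mean $\x$ we have $\cF_k\subseteq\cB(t)$ whenever $t<2^{-k}$. For $f=\|\y\|^r$, Lemma \ref{lem:Antipodal} and \eqref{eqn:Envelope} therefore give
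\begin{align}\label{eqn:Lower}
\sum_{k\geq0}2^{-k}\Omega_k^r\le4\hat f(\x).
\end{align}

\section{Constructing layered tents via conic optimization}
In this section $\|\cdot\|$ is the support function of $\cU\subseteq\R^m$. We first describe a semidefinite tent for the squared norm. We then superpose such tents to match \eqref{eqn:Lower}, and finally we reduce the superposition to a finite sum.

\subsection{A tent for the squared norm}
\begin{asm}\label{asm:Z}
There are a convex set $\cZ$ of positive semidefinite $m\times m$ matrices and a number $\kappa\geq1$ with the following properties.
\begin{enumerate}
\item[a)] $\u\T\Zb\u\le1$ for all $\u\in\cU$ and $\Zb\in\cZ$.
\item[b)] For every $\b\in\R^m$ there is $\Zb\in\cZ$ with $\b\b\T\preceq\|\b\|^2\Zb$.
\item[c)] For all $k$ and $\b_1,\dots,\b_k\in\R^m$ there are $\Zb\in\cZ$ and $\ggl\in\R^k_+$ with $\e\T\ggl\le\kappa^2\max_\pm\|\sum_i\pm\b_i\|^2$ and
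\begin{align*}
2\u\T\sum_iz_i\b_i\le\sum_i\lambda_iz_i^2+\u\T\Zb\u\qquad\text{for all }\z\in\R^k,\ \u\in\R^m.
\end{align*}
\end{enumerate}
\end{asm}

For the Euclidean norm we can take $\cZ=\{\Ib\}$ and $\kappa^2=\pi/2$, and c) is the dual form of the $\pi/2$-theorem \cite{nesterov}. For the $\ell_1$-norm we can take the nonnegative diagonal matrices of trace one, and c) is Grothendieck's factorization theorem with $\kappa<1.79$, see \cite{pisier}.

For a general norm, let $\cZ$ consist of all positive semidefinite matrices that satisfy a). Testing a) is linear optimization over the set $\cG(\cU)$ of first and second moments used in \cite{gabl}. Property b) holds with $\Zb=\b\b\T/\|\b\|^2$. Property c) holds with a constant $\kappa$ that depends only on the cotype-two constant of the norm. Indeed, \eqref{eqn:Maurey} below provides $\ggl$ with $\|\sum z_i\b_i\|^2\le\sum\lambda_iz_i^2$, and we can put $\Zb=\sum_{\lambda_i>0}\b_i\b_i\T/\lambda_i$.

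\begin{defn}
An affine function $\ell\colon\R^n\to\R$ \emph{certifies} an affine map $\y$ if there are $\ggl\in\R^n$ and $\Zb\in\cZ$ such that
\begin{align}\label{eqn:LMI}
\ell(\bxi)+\sum_{i=1}^n\lambda_i(\xi_i^2-\xi_i)-2\u\T\y(\bxi)+\u\T\Zb\u\geq0\qquad\text{for all }\bxi\in\R^n,\ \u\in\R^m.
\end{align}
For $\x\in[0,1]^n$ we put $\psi_\y(\x)\coloneqq\inf\lrbr{\ell(\x)\colon\ell\text{ certifies }\y}$.
\end{defn}

Condition \eqref{eqn:LMI} is a linear matrix inequality of order $n+m+1$ in $(\ell,\ggl,\y,\Zb)$. The function $\psi_\y$ is an adaptation to squared norms of the dual form of the tent in \cite{gabl}.

\begin{lem}\label{lem:Certificates}
Under Assumption \ref{asm:Z}, the following hold for $\x\in[0,1]^n$ and every vertex $\v$.
\begin{enumerate}
\item[a)] If $\ell$ certifies $\y$, then $\|\y(\v)\|^2\le\ell(\v)$. A constant map $\b$ is certified by the constant $\|\b\|^2$.
\item[b)] For finitely many affine maps $\y_k$ with sum $\y$ we have $\psi_\y(\x)^{1/2}\le\sum_k\psi_{\y_k}(\x)^{1/2}$.
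\item[c)] If $\y(\bxi)=\sum_{i\in\cJ}(\xi_i-v_i)\b_i$ and $|x_i-v_i|\le p$ for $i\in\cJ$, then $\psi_\y(\x)\le\kappa^2p\max_\pm\|\sum_{i\in\cJ}\pm\b_i\|^2$.
\item[d)] If $\kappa\|\y\|\le\tau$ at all vertices, then the constant $\tau^2$ certifies $\y$.
\item[e)] $\psi_\y$ is a concave tent of $\|\y\|^2$ over $\{0,1\}^n$.
\end{enumerate}
\end{lem}
\begin{proof}
At a vertex, \eqref{eqn:LMI} says that $\ell(\v)\geq0$ and $(\u\T\y(\v))^2\le\ell(\v)\,\u\T\Zb\u$ for all $\u$. So a) follows from parts a) and b) of the assumption.

For b), let $\ell_k$ certify $\y_k$ and let $w_k>0$ be weights with sum one. In the $k$-th inequality \eqref{eqn:LMI}, substitute $w_k\u$ for $\u$ and divide by $w_k$. Adding up and using the convexity of $\cZ$, we see that $\sum_k\ell_k/w_k$ certifies $\y$. The infimum of $\sum_k\ell_k(\x)/w_k$ over the weights is $(\sum_k\ell_k(\x)^{1/2})^2$.

For c), use part c) of the assumption with $z_i=\xi_i-v_i$. The function $(\xi_i-v_i)^2-(\xi_i^2-\xi_i)$ is affine and equals $|\xi_i-v_i|$ on $[0,1]$. Hence there is a certificate whose value at $\x$ is $\sum_{i\in\cJ}\lambda_i|x_i-v_i|$.

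For d), write $\y(\bxi)=\sum_{i=0}^nz_i\b_i'$ with $z_0=1$ and $z_i=2\xi_i-1$. Since the norm is symmetric, $\kappa\max_\pm\|\sum_{i=0}^n\pm\b_i'\|\le\tau$. As $z_i^2=1+4(\xi_i^2-\xi_i)$, part c) of the assumption shows that a constant $\e\T\ggl\le\tau^2$ certifies $\y$. So does every larger constant.

Finally, $\psi_\y$ is an infimum of affine functions that are nonnegative on the cube, and it is finite by d). By a) we have $\psi_\y(\v)\geq\|\y(\v)\|^2$. The reverse inequality follows from a), b) and c) applied to $\y=\y(\v)+(\y-\y(\v))$ with $p=0$.
\end{proof}

This tent can be far from the envelope if $\x$ has coordinates of many scales.

\begin{exmp}
Let $m=1$, $\cZ=\{1\}$, $\y(\bxi)=\sum_{i=1}^n2^i\xi_i$ and $x_i=4^{-i}$. At every vertex $\y(\bxi)^2\le4\sum_i4^i\xi_i$, so the envelope of $\y^2$ at $\x$ is at most $4n$. Now let $\xi_i=x_i+\sigma\sqrt{x_i(1-x_i)}$ with one common random sign $\sigma$. Then $\E\xi_i^2=\E\xi_i=x_i$. Taking expectations in \eqref{eqn:LMI} with $\u=\y(\bxi)$ gives $\psi_\y(\x)\geq\E\,\y(\bxi)^2\geq3n^2/4$. The constraints on second moments allow rare and frequent coordinates to act on the same event, which binary variables cannot do to this extent.
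\end{exmp}

\subsection{The layered tent and its quality}
To separate the scales we cut the objective into layers. For $r>2$ and $a\geq0$, the beta integral gives
\begin{align}\label{eqn:Beta}
a^r=\beta_r\int_0^\infty\tau^{r-3}(a-\tau)_+^2\,d\tau,\qquad\beta_r\coloneqq\frac{r(r-1)(r-2)}2.
\end{align}
In the layer of height $\tau$ we may discard any part of $\y$ that is certifiably bounded by $\tau$. Accordingly, we define
\begin{align}\label{eqn:Layer}
g_\tau(\x)\coloneqq\inf\lrbr{\ell(\x)\colon \y'\text{ affine},\ \tau^2\text{ certifies }\y',\ \ell\text{ certifies }\y-\y'}.
\end{align}
This is a conic problem with two matrix inequalities of the form \eqref{eqn:LMI}, and $\x$ appears only in its objective. We can now state our first main result.

\begin{thm}\label{thm:Tent}
Let Assumption \ref{asm:Z} hold, let $r>2$ and let $f=\|\y\|^r$ for an affine map $\y\colon\R^n\to\R^m$. Then
\begin{align}\label{eqn:Tent}
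g(\x)\coloneqq\beta_r\int_0^\infty\tau^{r-3}g_\tau(\x)\,d\tau
\end{align}
is a concave tent of $f$ over $\{0,1\}^n$, and with $C_r\coloneqq56r^3/(r-2)$ we have
\begin{align*}
\hat f(\x)\le g(\x)\le C_r\,\kappa^r\hat f(\x)\qquad\text{for all }\x\in[0,1]^n.
\end{align*}
\end{thm}
\begin{proof}
Each $g_\tau$ is concave and nonnegative on the cube. It is nonincreasing in $\tau$, at most $\psi_\y$, and zero for large $\tau$ by Lemma \ref{lem:Certificates} d). Hence $g$ is finite and concave.

Let $\v$ be a vertex. Every $\y'$ in \eqref{eqn:Layer} has $\|\y'(\v)\|\le\tau$, so $g_\tau(\v)\geq(\|\y(\v)\|-\tau)_+^2$. By Lemma \ref{lem:Certificates} a) and e), equality is obtained from the constant map $\y'$ that equals $\y(\v)$ if $\|\y(\v)\|\le\tau$, and $\tau\y(\v)/\|\y(\v)\|$ otherwise. By \eqref{eqn:Beta}, $g$ is a concave tent of $f$. Jensen's inequality then gives $g\geq\hat f$.

For the upper bound fix $\x$, and let $\v$, $p_i$, $\cF_k$ and $\Omega_k$ be as in \eqref{eqn:Faces}. Put $\cJ_k\coloneqq\{i\colon2^{-k-1}<p_i\le2^{-k}\}$ for $k\geq1$ and $\cJ_\infty\coloneqq\{i\colon p_i=0\}$. Then $\y$ is the sum of the maps
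\begin{align*}
\y_0\coloneqq\y(\v),\qquad \y_k(\bxi)\coloneqq\sum_{i\in\cJ_k}(\xi_i-v_i)\b_i\quad(1\le k\le\infty),
\end{align*}
at most $n+1$ of which are nonzero. For finite $k\geq1$, every signed sum $\sum_{i\in\cJ_k}\pm\b_i$ is a difference of two values of $\y$ on $\cF_k$, so its norm is at most $2\Omega_k$. Lemma \ref{lem:Certificates} a) and c) yield
\begin{align}\label{eqn:Pieces}
\psi_{\y_k}(\x)^{1/2}\le2\kappa\,2^{-k/2}\Omega_k\quad(0\le k<\infty),\qquad\psi_{\y_\infty}(\x)=0.
\end{align}

The values of $\y_0+\dots+\y_j$ on the cube are the values of $\y$ on $\cF_j$. Given $\tau$, let $\y'$ be the sum of the $\y_k$ over all finite $k$ with $\kappa\Omega_k\le\tau$. These indices form an initial segment, so $\tau^2$ certifies $\y'$ by Lemma \ref{lem:Certificates} d). From Lemma \ref{lem:Certificates} b) and \eqref{eqn:Pieces} we get
\begin{align}\label{eqn:LayerBound}
g_\tau(\x)\le G(\tau)\coloneqq4\kappa^2\Big(\sum_{k\colon\kappa\Omega_k>\tau}2^{-k/2}\Omega_k\Big)^2.
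\end{align}
We expand the square. The pair $(k,l)$ contributes precisely for $\tau<\kappa\Omega_{\min\{k,l\}}$, so that
\begin{align*}
\beta_r\int_0^\infty\tau^{r-3}G(\tau)\,d\tau=2r(r-1)\kappa^r\sum_{k,l\geq0}2^{-(k+l)/2}\,\Omega_k\Omega_l\,\Omega_{\min\{k,l\}}^{r-2}.
\end{align*}
Put $a_k\coloneqq2^{-k/r}\Omega_k$ and $\theta\coloneqq2^{1/r-1/2}$. Note that $\theta<1$ because $r>2$. For $l=k+d\geq k$ the summand equals $\theta^da_k^{r-1}a_{k+d}$, and H\"older's inequality gives $\sum_ka_k^{r-1}a_{k+d}\le\sum_ka_k^r$. By \eqref{eqn:Lower}, the double sum is therefore at most $4\frac{1+\theta}{1-\theta}\hat f(\x)$. Since $\coth s\le1+1/s$ for $s>0$,
\begin{align*}
\frac{1+\theta}{1-\theta}=\coth\Big(\frac{(r-2)\ln2}{4r}\Big)\le\frac{7r}{r-2}.
\end{align*}
In total $g(\x)\le\beta_r\int_0^\infty\tau^{r-3}G(\tau)\,d\tau\le C_r\kappa^r\hat f(\x)$.
\end{proof}

\begin{rem}
For the Euclidean norm the exponential part of the constant is optimal. If $\y(\bxi)=\Bb(2\bxi-\e)$, then $\hat f(\e/2)=\max_\pm\|\sum_i\pm\Bb\e_i\|_2^r$. Approximating this number within a constant factor smaller than $(\pi/2)^{r/2}$ is NP-hard by \cite{brs}.
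\end{rem}

\subsection{Finitely many layers suffice}
The integral \eqref{eqn:Tent} can be replaced by a short sum, which is the optimal value of a single conic problem.

\begin{prop}\label{prop:Finite}
Keep the assumptions of Theorem \ref{thm:Tent}, and let $R\geq2$ be such that $\|\y(\v)\|\in\{0\}\cup[1,R]$ for all vertices $\v$.
\begin{enumerate}
\item[a)] There is an explicit nonnegative combination $\tilde g$ of $O\big(r\log(\kappa R)+\frac r{r-2}\log(n+1)\big)$ of the functions $g_\tau$ with $\hat f\le\tilde g\le3C_r\kappa^r\hat f$ on $[0,1]^n$.
\item[b)] For the Euclidean norm, fixed rational $r>2$, integral $\Bb,\cc$ and a nonempty rational polytope $\cP\subseteq[0,1]^n$ given by inequalities, $\max_{\x\in\cP}\hat f(\x)$ can be approximated in polynomial time within a factor that depends only on $r$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\tau_0=0$, let $\tau_1$ be the largest power of $1/2$ with $\tau_1^{r-2}\le1/(n+1)$, and let $\tau_{j+1}=(1+1/r)\tau_j$ for $j\geq 1$. Define $\tilde g$ by replacing $g_\tau$ with $g_{\tau_j}$ on $[\tau_j,\tau_{j+1})$ in \eqref{eqn:Tent}. Then $\tilde g\geq g$, and the layers with $\tau_j\geq\kappa R$ vanish.

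For $j\geq1$ and $\tau\in[\tau_j,\tau_{j+1})$ we have $g_{\tau_j}(\x)\le G(\tau/(1+1/r))$, since $G$ in \eqref{eqn:LayerBound} is nonincreasing. So the range $\tau\geq\tau_1$ contributes at most $e\,C_r\kappa^r\hat f(\x)$. Further, $\Omega_k^2\le\Omega_k^r$ by assumption. Applying \eqref{eqn:Pieces} and the Cauchy--Schwarz inequality to the nonzero maps $\y_k$, and then \eqref{eqn:Lower}, we get $g_0(\x)\le16\kappa^2(n+1)\hat f(\x)$. So the range $\tau<\tau_1$ contributes at most $8r^2\kappa^2\hat f(\x)$. This proves a).

For b), integrality provides a number $R$ of polynomial encoding length. The above estimates use Lemma \ref{lem:Certificates} b) for at most $n+1$ maps. Averaging the weights in its proof with uniform weights costs a factor of at most two. It yields solutions of \eqref{eqn:Layer} whose entries are bounded by a polynomial in $n$ and $R$. We impose such a bound, fix $\y'=0$ in the layer $\tau_0$, drop the vanishing layers, and round the coefficients of the others up to rationals. This changes the guarantee in a) by a constant factor.

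By the minimax theorem, the maximum over $\cP$ of the resulting function is the minimum of $\max_{\x\in\cP}\ell(\x)$, where $\ell$ is the weighted sum of the certificates of the layers. This is a convex problem over a bounded spectrahedron. If the imposed bound is large enough, the spectrahedron contains a ball of radius $2^{-\mathrm{poly}}$. To find its center, take $\y'=0$ with multipliers $\lambda_i=\tau_j^2/n$, and add $1+\sum_i\xi_i^2$ to an inequality \eqref{eqn:LMI} for $\y$. The ellipsoid method \cite{gls} thus solves the problem up to any additive error of polynomial encoding length.

It remains to see that $\max_\cP\hat f$ is zero or at least $2^{-\mathrm{poly}}$. If it is positive, then $f\geq1$ at some vertex of the smallest face of the cube that contains $\cP$. Now apply \eqref{eqn:Lower} at a relative interior point of $\cP$ of polynomial encoding length.
\end{proof}

The function $\tilde g$ need not agree with $f$ at the vertices. Its pointwise minimum with any concave tent of $f$ is again a tent and obeys the same bound.

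\section{General marginals, norms and risk measures}
The proof of Theorem \ref{thm:Tent} shows that, for binary marginals, the antipodal coupling is worst-case up to a constant. We now determine when this holds for all marginals.

\begin{defn}
A \emph{risk norm} is a map $\rho$ from nonnegative random variables to $[0,\infty]$ that depends only on the distribution, is monotone, positively homogeneous and subadditive, and satisfies $\rho(1)=1$ as well as $\rho(Y_k)\uparrow\rho(Y)$ whenever $Y_k\uparrow Y$.
\end{defn}

We regard functions on $(0,1)$ as random variables. For $\alpha\geq1$, let $h(\alpha)$ be the least constant with $\rho(\varphi(\cdot/\alpha))\le h(\alpha)\rho(\varphi)$ for all nonincreasing $\varphi\geq0$. The function $h$ is nondecreasing and submultiplicative. Also $h(2)\le2$, because $\varphi(\cdot/2)$ is distributed as the sum of two disjointly supported copies of $\varphi\one_{(0,1/2)}$. The (lower) \emph{Boyd index} $p_\rho\in[1,\infty]$ is given by
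\begin{align*}
\frac1{p_\rho}=\lim_{\alpha\to\infty}\frac{\log h(\alpha)}{\log\alpha}=\inf_{\alpha>1}\frac{\log h(\alpha)}{\log\alpha},
\end{align*}
see \cite{bs,boyd}. The $L_r$-norm has index $r$. The distortion risk measure $\int_0^\infty\Pr(Y>a)^\gamma da$ with $0<\gamma\le1$ has index $1/\gamma$, and the conditional value-at-risk has index one.

A Banach space $\cE$ has \emph{cotype} $q\geq2$ if there is $C$ with $(\sum_i\|\b_i\|^q)^{1/q}\le C\,\E\|\sum_i\pm\b_i\|$ for all finite families in $\cE$, where the signs are independent and uniform. The infimum of these $q$ is the \emph{cotype index} $q_\cE\in[2,\infty]$. For $\ell_p$ it equals $\max\{p,2\}$. We will use two classical theorems.
\begin{itemize}
\item \emph{Maurey's theorem}, combined with Pietsch factorization \cite[Chapters 2 and 11]{djt}. Let $\cE$ have cotype $q$, and let $q<s<\infty$ or $q=s=2$. There is $K$, depending only on $q$, $s$ and the cotype constant, such that for all $\b_1,\dots,\b_n\in\cE$ some probability vector $\bm\nu$ satisfies
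\begin{align}\label{eqn:Maurey}
\Big\|\sum_iz_i\b_i\Big\|\le K\max_\pm\Big\|\sum_i\pm\b_i\Big\|\,\Big(\sum_i\nu_i|z_i|^s\Big)^{1/s}\qquad\text{for all }\z\in\R^n.
\end{align}
\item \emph{The Maurey--Pisier theorem} \cite{mp}. If $\cE$ is infinite-dimensional, then for every $N$ it contains a subspace that is $2$-isomorphic to $\ell_{q_\cE}^N$.
\end{itemize}

In the next theorem, the infinite dimension is a way of asking for one constant that works in all finite dimensions. The condition on $\rho$ excludes only the risk norms that are equivalent to the essential supremum, for which b) and c) always hold.

\begin{thm}\label{thm:Threshold}
Let $\cE$ be an infinite-dimensional real Banach space, and let $\rho$ be a risk norm with $\rho(\one_{(0,t)})\to0$ as $t\to0$. The following are equivalent.
\begin{enumerate}
\item[a)] $p_\rho>q_\cE$.
\item[b)] There is $C$ such that $\rho(\|\y(\bxi)\|)\le C\rho(\Omega)$ for all $n$, all marginals, all affine maps $\y\colon\R^n\to\cE$ and all couplings $\bxi$.
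\item[c)] There is $C$ such that $\rho(\|\y(\bxi)\|)\le C\rho(\|\y(\bxi^\circ)\|)$ for all such data, where $\bxi^\circ$ is the antipodal coupling.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma \ref{lem:Antipodal} gives $\rho(\Omega)/2\le\rho(\|\y(\bxi^\circ)\|)\le\rho(\Omega)$, so b) and c) are equivalent.

\emph{From a) to b).} Choose $q_\cE<s<p<p_\rho$, so that $h(\alpha)=O(\alpha^{1/p})$. Let $\bxi$ be a coupling and $Y\coloneqq\|\y(\bxi)\|$. Fix $t\in(0,1)$, put $t_k\coloneqq2^{-k}t$, and let $\bxi^k$ be the coordinatewise projection of $\bxi$ onto $\cB(t_k)$. Almost surely $\bxi^k=\bxi$ for large $k$. Hence
\begin{align*}
Y\le\Omega(t)+\sum_{k\geq0}\Delta_k,\qquad\Delta_k\coloneqq\|\y(\bxi^{k+1})-\y(\bxi^k)\|.
\end{align*}
Fix $k$ and let $d_i$ be the side lengths of $\cB(t_{k+1})$. We can write $\xi_i^{k+1}-\xi_i^k=d_iz_i$, where $|z_i|\le1$ and $z_i=0$ unless $\xi_i$ lies outside the $i$-th side of $\cB(t_k)$. Thus $\E|z_i|^s\le t_k$. Every signed sum $\sum_i\pm d_i\b_i$ is a difference of two values of $\y$ on $\cB(t_{k+1})$. So \eqref{eqn:Maurey}, applied to the vectors $d_i\b_i$, gives $(\E\Delta_k^s)^{1/s}\le2K\,\Omega(t_{k+1})\,t_k^{1/s}$. The inequalities of Minkowski and Markov now show that
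\begin{align}\label{eqn:Quantile}
Y^*(t)\le\Omega(t)+2K\sum_{k\geq0}2^{-k/s}\,\Omega(2^{-k-1}t)\qquad\text{for all }t\in(0,1).
\end{align}
Applying $\rho$ yields b) with $C=1+2K\sum_k2^{-k/s}h(2^{k+1})$, which is finite since $s<p$.

\emph{From b) to a).} Write $q\coloneqq q_\cE$. By the Maurey--Pisier theorem, b) holds in every $\ell_q^N$ with the constant $2C$. Let $\sigma$ denote a uniform random sign that is independent of everything else.

Suppose first that $q=\infty$. Let $\y$ be the identity of $\ell_\infty^N$ and $\bxi=\sigma\e_I$ with $I$ uniform in $\irg1N$. Then $\|\y(\bxi)\|=1$ and $\Omega\le\one_{(0,1/N]}$. For large $N$ this contradicts b). Hence $2\le q<\infty$, and we put $\theta\coloneqq2^{-1/q}<1$.

We next build matrices that produce the same random unit vector from inputs of different sparsity. Fix $L\geq2$. For $k\in\irg0{L-1}$, split each word $a\in\{0,1\}^L$ into its first $k$ bits $a'$ and the remaining bits $a''$. Define vectors and matrices indexed by words through
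\begin{align*}
(\z_k(a))_b\coloneqq\begin{cases}(-1)^{a''\cdot b''}&\text{if }a'=b',\\0&\text{otherwise,}\end{cases}
\qquad(\Hb_k)_{ab}\coloneqq2^{k-L}(\z_k(a))_b.
\end{align*}
The matrix $\Hb_k$ has $2^k$ diagonal blocks, each a Hadamard matrix divided by its order. Such a block maps the unit cube of $\ell_\infty$ into the Euclidean unit ball, and so into the unit ball of $\ell_q$. Therefore
\begin{align}\label{eqn:Hadamard}
\|\theta^k\Hb_k\z\|_q\le\|\z\|_\infty,\qquad\Hb_k\z_k(a)=\e_a.
\end{align}
For a uniformly random word $a$, each entry of $\z_k(a)$ is nonzero with probability $2^{-k}$.

Let $\cD$ be the cone of functions $\varphi=\sum_{j=0}^J\delta_j\one_{(0,2^{-j}]}$ on $(0,1)$ with $J<\infty$ and $\delta_j\geq0$. Fix $\varphi\in\cD$. Put $\delta_j=0$ for $j>J$, and let $\varphi_i=\delta_0+\dots+\delta_i$ and $\varphi_{-1}=0$. As target space we take the $\ell_q$-sum of $J+1$ copies of $\ell_q^{2^L}$. For each $i\in\irg0J$ and $k\in\irg0{L-1}$ we introduce a group $\bxi^{i,k}$ of $2^L$ variables, and we let the $i$-th component of $\y$ be
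\begin{align*}
\sum_{k=0}^{L-1}\delta_{i+k}\,\theta^k\,\Hb_k\bxi^{i,k}.
\end{align*}
Let $T\in(0,1)$ and the word $a$ be uniform and independent. We consider the random vector
\begin{align*}
\bxi^{i,k}\coloneqq\sigma\,\one_{(2^{-i-1},2^{-i}]}(T)\,\z_k(a)
\end{align*}
as a coupling of its own marginals.

The coordinates in group $(i,k)$ are symmetric, take values in $\{0,\pm1\}$, and are nonzero with probability $2^{-i-k-1}$. Their quantile intervals lie in $[-1,1]$ and equal $\{0\}$ for $t>2^{-i-k}$. For each $j$ there are at most $L$ groups with $i+k=j$, and they act on different components. By \eqref{eqn:Hadamard} their joint contribution has norm at most $L^{1/q}\delta_j$. Summing over $j$ gives $\Omega\le L^{1/q}\varphi$.

On the other hand, for every $i\geq0$ and $T\in(2^{-i-1},2^{-i}]$, the second part of \eqref{eqn:Hadamard} and summation by parts give
\begin{align*}
\|\y(\bxi)\|_q=\sum_{k=0}^{L-1}\theta^k(\varphi_{i+k}-\varphi_{i+k-1})\geq(1-\theta)\sum_{k=0}^{L-1}\theta^k\varphi(2^{-k}T)-\varphi(T).
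\end{align*}
Define $(D\varphi)(t)\coloneqq\theta\varphi(t/2)$ and $S\coloneqq\sum_{k=0}^{L-1}D^k$. Both operators map $\cD$ into itself. From b) we conclude that
\begin{align*}
\rho(S\varphi)\le\frac{2CL^{1/q}+1}{1-\theta}\,\rho(\varphi)\le\frac L2\,\rho(\varphi)\qquad\text{for all }\varphi\in\cD,
\end{align*}
where the last step holds once $L$ is fixed large enough.

The power $S^\nu$ is a polynomial in $D$ with at most $\nu L$ terms. Its coefficients are nonnegative and sum to $L^\nu$, so some $D^j$ has a coefficient of at least $L^\nu/(\nu L)$. For large $\nu$ we obtain
\begin{align*}
\rho(D^j\varphi)\le\nu L2^{-\nu}\rho(\varphi)\le\rho(\varphi)/4
\end{align*}
for all $\varphi\in\cD$, and then for all increasing limits of such functions.

Finally, let $\chi\geq0$ be nonincreasing with $\rho(\chi)<\infty$. Let $\varphi$ equal $\chi(2^{-i})$ on $(2^{-i-1},2^{-i}]$ for $i\geq1$, and zero on $(1/2,1)$. This is such a limit, and $\varphi\le\chi\le\varphi(\cdot/2)$. Using $h(2)\le2$ we get
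\begin{align*}
\rho\big(\chi(\cdot/2^j)\big)\le2\rho\big(\varphi(\cdot/2^j)\big)\le\tfrac12\,2^{j/q}\rho(\chi).
\end{align*}
So $h(2^j)<2^{j/q}$. Since $h(1)=1$ we have $j\geq1$, and $p_\rho>q$ follows.
\end{proof}

\begin{rem}
For Euclidean norms \eqref{eqn:Quantile} holds with $s=2$ and $K=\sqrt{\pi/2}$. It bounds the value-at-risk under arbitrary dependence by robust problems over boxes, with no union bound over the $n$ coordinates. If the marginals are finitely supported, $\Omega$ is a step function whose number of steps is at most linear in the number of atoms. Each value is approximated within $\sqrt{\pi/2}$ by a semidefinite problem \cite{nesterov}. For $p_\rho>2$, these problems thus determine the worst-case risk up to a factor that depends only on $\rho$.
\end{rem}

\section{Hardness at and below the exponent two}
By Theorem \ref{thm:Threshold}, the profile does not control Euclidean $r$-th moments for $r\le2$. We now show that, conditionally, no other efficient method can replace Proposition \ref{prop:Finite} b) in this range.

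In this section every finite set carries its uniform probability measure $\mu$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. For a regular graph on a set $\cV$ of $N$ nodes, let $\Wb$ be its normalized adjacency matrix, which is symmetric and stochastic. The \emph{Small Set Expansion Hypothesis} of Raghavendra and Steurer \cite{rs} states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[] \emph{Yes:} some $\cS\subseteq\cV$ with $\mu(\cS)=\delta$ has $\langle\one_\cS,\Wb\one_\cS\rangle\geq(1-\eta)\delta$.
\item[] \emph{No:} every $\cS\subseteq\cV$ with $\mu(\cS)=\delta$ has $\langle\one_\cS,\Wb\one_\cS\rangle\le\eta\delta$.
\end{itemize}
Here $\delta N$ is an integer, which we may assume to be at least two. We first pass from the graph to its tensor powers.

\begin{lem}\label{lem:Tensor}
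Let $M\geq1$ and $\gamma\in(0,1)$, and let $\eta$ be small enough in terms of $M$ and $\gamma$. In every No instance there is $\cR\subseteq\cV$ with $\mu(\cR)\le\gamma\delta$ such that
\begin{align*}
\|\Wb^{\otimes j}\one_\cA\|\le j\sqrt{\gamma\mu(\cA)}\qquad\text{for all }j\geq1\text{ and }\cA\subseteq(\cV\setminus\cR)^j\text{ with }\mu(\cA)\le M\delta^j.
\end{align*}
\end{lem}
\begin{proof}
Let $\cT\subseteq\cV$ satisfy $\mu(\cT)\le2M\delta$. Put $\vartheta\coloneqq\gamma^2/(4M)$ and $\cT'\coloneqq\cT\cup\{\Wb\one_\cT>\vartheta\}$. By Markov's inequality $\mu(\cT')\le4M\delta/\vartheta$, so $\cT'$ splits into $a\le12M/\vartheta+1$ sets of measure at most $\delta/2$. Any two of them lie in a common set of measure $\delta$. Since $0\le\Wb\one_\cT\le1$, for small $\eta$ we get
\begin{align}\label{eqn:SmallSets}
\|\Wb\one_\cT\|^2\le\vartheta\mu(\cT)+\langle\one_{\cT'},\Wb\one_{\cT'}\rangle\le\gamma^2\delta/2+a^2\eta\delta\le\gamma^2\delta.
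\end{align}

Let $\cR$ be maximal under inclusion subject to $\mu(\cR)\le\gamma\delta$ and $\|\Wb\one_\cR\|^2\geq\gamma\mu(\cR)$; the empty set satisfies both conditions. We claim that $\|\Wb\one_\cT\|^2\le\gamma\mu(\cT)$ for all $\cT\subseteq\cV\setminus\cR$ with $\mu(\cT)\le M\delta$. Otherwise the nonnegativity of $\Wb$ and \eqref{eqn:SmallSets} would give $\gamma\mu(\cR\cup\cT)\le\|\Wb\one_{\cR\cup\cT}\|^2\le\gamma^2\delta$, contradicting maximality.

Consider a nonempty subset of $\cV^j$ such that every axis-parallel line meeting it does so in more than $M\delta N$ points. By induction on $j$, its measure exceeds $(M\delta)^j\geq M\delta^j$. So we can exhaust $\cA$ by repeatedly removing all remaining points on a line that contains at most $M\delta N$ of them. Let $\cA^i$ consist of the points removed along lines in direction $i$. Every line in that direction meets $\cA^i$ in at most $M\delta N$ points. We apply the claim on each of these lines and use that the other tensor factors are contractions. This gives $\|\Wb^{\otimes j}\one_{\cA^i}\|^2\le\gamma\mu(\cA^i)$, and the triangle inequality completes the proof.
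\end{proof}

\begin{thm}\label{thm:Hard}
Assume the Small Set Expansion Hypothesis, and fix $r\in[1,2]$ and $C\geq1$. Given integral $\Bb$ and a rational polytope $\cP\subseteq[0,1]^n$, it is NP-hard to approximate $\max_{\x\in\cP}\hat f(\x)$ within the factor $C$, where $f(\x)=\|\Bb\x\|_2^r$.
\end{thm}
\begin{proof}
Fix a large integer $L$. We will choose $\eps$, $M$, $\gamma$ and $\eta$ in this order, depending only on $L$, and take $\delta$ from the hypothesis.

\emph{The instance.} For $k\in\irg1L$ let $\cH_k$ be a list of functions $\cV^{L+1-k}\to\{-1,1\}$ such that a uniformly random member has unbiased, four-wise independent values. Such lists can be constructed in polynomial time \cite{abi}. There is one binary variable $\xi_k(v,\chi)$ for each $k\in\irg1L$, $v\in\cV^k$ and $\chi\in\cH_k$. We define elements of $L_2(\cV^{L+1})$ that depend linearly on these variables:
\begin{align*}
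\phi_k(v,\cdot)\coloneqq N^{(L+1-k)/2}\avg_{\chi\in\cH_k}\xi_k(v,\chi)\,\chi,\qquad
\y_k\coloneqq\delta^{-k/2}(\Wb^{\otimes k}\otimes\Ib)\phi_k,\qquad\y\coloneqq\sum_{k=1}^L\y_k.
\end{align*}
Put $\sigma_k(v)\coloneqq\avg_\chi\xi_k(v,\chi)$. The polytope $\cP$ is the part of the cube described by the linear inequalities
\begin{align}\label{eqn:Polytope}
\avg_{v\in\cV^k}\sigma_k(v)\le\delta^k,\qquad\avg_{v\in\cV^k\colon v_i=w}\sigma_k(v)\le\delta^{k-1}\qquad(1\le i\le k\le L,\ w\in\cV).
\end{align}
For a unit vector $u\in L_2(\cV^{L+1-k})$, the variable $\zeta(\chi)\coloneqq N^{(L+1-k)/2}\langle u,\chi\rangle$ has mean zero, variance one and fourth moment at most three. H\"older's inequality gives $\avg_\chi\zeta(\chi)_+\geq1/(2\sqrt3)$ and, at every vertex of the cube,
\begin{align}\label{eqn:Frame}
\|\phi_k(v,\cdot)\|^2\le\min\lrbr{\sigma_k(v),\ \sqrt3\,\sigma_k(v)^{3/2}}.
\end{align}

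\emph{Yes instances.} Let $u_j\coloneqq\delta^{-j/2}\one_{\cS^j}$, a unit vector in $L_2(\cV^j)$. Set $\xi_k(v,\chi)=1$ exactly if $v\in\cS^k$ and $\langle u_{L+1-k},\chi\rangle>0$. This vertex lies in $\cP$. For small $\eta$ it satisfies $\langle u_{L+1},\y_k\rangle\geq(1-\eta)^k/(2\sqrt3)\geq1/4$ for all $k$. Hence $\|\y\|\geq L/4$.

\emph{No instances.} Consider any random vertex whose mean lies in $\cP$, so that \eqref{eqn:Polytope} holds in expectation. We will show that $\E\|\y\|^2\le4L$. Take $\cR$ from Lemma \ref{lem:Tensor} and define the random sets
\begin{align*}
\cA_k\coloneqq\lrbr{v\in(\cV\setminus\cR)^k\colon\sigma_k(v)>\eps},\qquad\text{for which}\quad\E\mu(\cA_k)\le\delta^k/\eps.
\end{align*}
Split $\phi_k=\phi_k'+\phi_k''$ according to whether $v\in\cA_k$ or not, and split $\y_k=\y_k'+\y_k''$ accordingly. From \eqref{eqn:Polytope} and \eqref{eqn:Frame} we obtain
\begin{align}\label{eqn:Diagonal}
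\E\|\y_k'\|^2\le1,\qquad\E\|\y_k''\|^2\le\sqrt{3\eps}+L\gamma.
\end{align}
Here $\sqrt{3\eps}$ accounts for the tuples with $\sigma_k(v)\le\eps$. The tuples with an entry in $\cR$ contribute at most $\delta^{-k}\cdot k\mu(\cR)\delta^{k-1}\le L\gamma$.

It remains to bound the cross terms. Let $l=k+j$ with $j\geq1$. Since $\Wb$ is symmetric,
\begin{align*}
\delta^{(k+l)/2}\langle\y_k',\y_l'\rangle=\big\langle((\Wb^2)^{\otimes k}\otimes\Ib)\phi_k',\ (\Ib^{\otimes k}\otimes\Wb^{\otimes j}\otimes\Ib)\phi_l'\big\rangle.
\end{align*}
For $v\in\cV^k$ let $\cA_l(v)\subseteq\cV^j$ be the fiber of $\cA_l$ over $v$. By \eqref{eqn:Frame} we have $\|\phi_k'(v,\cdot)\|\le\one_{\cA_k}(v)$, and likewise for $l$. We apply the Cauchy--Schwarz inequality on each fiber and use that $\Wb$ is nonnegative. This bounds the right-hand side by $\avg_va(v)b(v)$, where
\begin{align*}
a\coloneqq(\Wb^2)^{\otimes k}\one_{\cA_k},\qquad b(v)\coloneqq\|\Wb^{\otimes j}\one_{\cA_l(v)}\|.
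\end{align*}
Note that $0\le a\le1$ and $\avg_va(v)=\mu(\cA_k)$. If $\mu(\cA_l(v))\le M\delta^j$, then $b(v)\le L\sqrt{\gamma M\delta^j}$ by Lemma \ref{lem:Tensor}. Otherwise $b(v)\le\mu(\cA_l(v))^{1/2}\le\mu(\cA_l(v))/\sqrt{M\delta^j}$. Consequently,
\begin{align}\label{eqn:Cross}
\E\langle\y_k',\y_l'\rangle\le\delta^{-(k+l)/2}\Big(L\sqrt{\gamma M\delta^j}\ \E\mu(\cA_k)+\frac{\E\mu(\cA_l)}{\sqrt{M\delta^j}}\Big)\le\frac{L\sqrt{\gamma M}+M^{-1/2}}\eps.
\end{align}
We choose $\eps$ small, then $M$ large, then $\gamma$ small, so that the bound in \eqref{eqn:Cross} and the second bound in \eqref{eqn:Diagonal} are at most $1/(4L^2)$. Then $(\E\|\y\|^2)^{1/2}\le\sqrt{L+1/4}+1/2\le2\sqrt L$.

Since $r\le2$, the $r$-th root of the maximum over $\cP$ of the envelope of $\|\y\|^r$ is at most $2\sqrt L$ in a No instance. In a Yes instance it is at least $L/4$. The instance has size $N^{O(L)}$. Rounding its coefficients to polynomially many bits changes $\|\y\|$ by at most one on the cube, and rescaling gives an integral matrix and the standard Euclidean norm. For large $L$ the gap exceeds any given constant.
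\end{proof}

\subsection*{Conclusion}
Superposing semidefinite tents at all heights yields a concave tent within a dimension-free factor of the concave envelope over the cube, for every power $r>2$ of a norm of cotype two. For Euclidean norms the range $r>2$ is exact in two senses. It is unconditionally the range in which quantile boxes determine worst-case moments up to a constant. Under the Small Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$, it is also the range of rational exponents $r\geq1$ in which the envelope can be maximized over polytopes up to a constant in polynomial time. We have not optimized the constant $C_r$, and we have not tested layered tents in the primal heuristic of \cite{gabl}.

\end{document}
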